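# Hierarchical Supervisory Control under Partial Observation: Finite Abstractions of Pushdown Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical supervisory control synthesizes supervisors on a simplified model of the plant. If the plant has a stack, the first question is whether a finite model exists at all. We call a finite system a finite abstraction of the plant if the two are weakly bisimilar when the low-level events are hidden. We show that the existence of a finite abstraction is decidable for deterministic pushdown plants with a bounded number of turns, with no restriction on the hidden moves. The problem is Tower-complete, already for one turn. For the same plants, it is decidable whether the projection can be refined to an observer with a finite-state high level. If all observable events are high-level, a finite abstraction yields the supremal controllable and normal sublanguage of every regular high-level specification. Finally, for deterministic pushdown plants with any number of turns, the observer property of a given projection is decidable and polynomial-time equivalent to the equivalence of deterministic pushdown automata.

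## I. Introduction

A supervisor is easier to design on a small model than on the plant itself. Zhong and Wonham [1] developed this idea into a two-level control architecture for discrete-event systems. Wong and Wonham [2] identified the *observer property* as the condition that carries nonblockingness from the high level to the low level. They later showed how to refine an abstraction of a finite automaton to an observer [3].

Under partial observation, the abstraction must also agree with the observations. Boutin et al. [4] introduced observation consistency for this purpose. Komenda and Masopust [5] strengthened it to *modified observation consistency* (MOC), which preserves supremal normal sublanguages. They proved both conditions undecidable for one-turn deterministic pushdown automata, whose stack first grows and then shrinks. Miao et al. [6] have since proved undecidability for finite automata.

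The verification of MOC can be avoided, because MOC holds whenever all observable events are high-level [5]. The case study of [5] relies on such inclusions of alphabets, and it extends the high-level alphabet to obtain an observer. For a finite automaton, this always results in a finite model. For the pushdown plants of [5], a finite model need not exist, and the finite-state algorithms can neither look for one nor check the observer property.

We solve the first problem for plants with a bounded number of turns, and the second for all deterministic pushdown plants. A *finite abstraction* is a finite system that is weakly bisimilar to the plant with its low-level events hidden. Our main result states that, for a bounded number of turns, the existence of a finite abstraction is decidable and Tower-complete (Theorem 14). It rests on a computable bound on the size of the smallest abstraction (Theorem 13). The bound is a tower of exponentials, which is unavoidable even for one turn (Theorem 16). The same method decides whether the projection can be refined to an observer with a finite-state high level.

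If all observable events are high-level, a finite abstraction solves the synthesis of nonblocking and maximally permissive normal supervisors for all regular high-level specifications (Theorem 6). For one-turn plants in general, this synthesis problem is undecidable (Remark 7). Without any bound on the turns, we show that the observer property of a given projection is decidable (Theorem 8).

The closest earlier results concern the finiteness of pushdown processes up to equivalence. Stearns [7] decided regularity of deterministic context-free languages. Jančar [8] decided finiteness up to bisimilarity for pushdown systems whose silent moves are deterministic, and Göller and Parys [9], [10] showed that this problem is 2-ExpTime-complete. Fu [11] treated branching bisimilarity for normed systems with one control state. Hiding events of a plant creates silent moves that compete with other moves. For such pushdown systems bisimilarity is undecidable [12], and Jančar points out that his proof does not extend to them. Our class is incomparable with these classes: it bounds the turns and leaves the silent moves unrestricted.

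As in [7]–[9], we repeat a factor of the stack whose reachability relation is idempotent. The new ingredients are Lemma 10, by which a bounded amount of information determines all equivalences above a cut of the stack, and an induction on the number of ways to cross the cut.

## II. Preliminaries and Definitions

We use the standard notions of supervisory control [13]. The alphabet $\Sigma$ contains the observable events $\Sigma_o$, the uncontrollable events $\Sigma_{uc}$, and the high-level events $\Sigma_{hi}$. The projections to $\Sigma_o$ and $\Sigma_{hi}$ are $P$ and $Q$. For a language $M$, we denote its prefix closure by $\overline M$ and put $s^{-1}M=\{t\mid st\in M\}$. Given a prefix-closed $L$, a language $M\subseteq L$ is *controllable* if $\overline M\Sigma_{uc}\cap L\subseteq\overline M$, and *normal* if $\overline M=P^{-1}P(\overline M)\cap L$.

A *pushdown plant* $G$ has finitely many control states, some of them marked, a stack alphabet $\Gamma$, and rules $pX\xrightarrow{\sigma}q\gamma$ with $X\in\Gamma$, $\sigma\in\Sigma$, and $\gamma\in\Gamma^*$. There is at most one rule for each $p,X,\sigma$. The rule takes every configuration $pX\alpha$ to $q\gamma\alpha$. The stack of the initial configuration $c_\varepsilon$ consists of a bottom symbol that is never removed.

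We write $c_s$ for the configuration reached by a string $s$. The language $L$ consists of the strings for which $c_s$ exists, and $L_m$ of those for which its control state is marked. Thus, $G$ is a deterministic pushdown automaton (DPDA) in which internal moves are modeled by low-level unobservable events. A *turn* is a change from lengthening the stack to shortening it, or conversely. The plant is *$k$-turn* if every run from $c_\varepsilon$ has at most $k$ turns.

A *system* is a labeled transition system with the labels $V\cup\{\varepsilon\}$, where $V=\Sigma_{hi}\cup\{\checkmark\}$. Transitions labeled $\varepsilon$ are *silent*. To obtain the system of $G$, we add a control state $\dagger$ without rules and a rule $pX\xrightarrow{\checkmark}\dagger X$ for every marked $p$ and every $X$. We then replace each $\sigma\in\Sigma$ by $Q(\sigma)$ and keep the reachable configurations.

We write $u\overset{a}{\Rightarrow}v$ if the labels of some, possibly empty, path from $u$ to $v$ concatenate to $a$. A symmetric relation $R$ on states is

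- a *weak bisimulation* if $uRv$ and $u\xrightarrow{a}u'$ imply $v\overset{a}{\Rightarrow}v'$ with $u'Rv'$;
- a *branching bisimulation* if $uRv$ and $u\xrightarrow{a}u'$ imply that either $a=\varepsilon$ and $u'Rv$, or $v\overset{\varepsilon}{\Rightarrow}v''\xrightarrow{a}v'$ with $uRv''$ and $u'Rv'$.

The largest such relations are equivalences, denoted by $\approx$ and $\sim$, respectively, and $\sim$ refines $\approx$ [14]. For both, a state $u$ is equivalent to its class $[u]$ in the quotient system, and equivalent states reach the same classes. All states on a silent path between two $\sim$-equivalent states are $\sim$-equivalent [14].

Let $\mathrm{tow}(0,x)=x$ and $\mathrm{tow}(i+1,x)=2^{\mathrm{tow}(i,x)}$. The class Tower consists of the problems solvable in time $\mathrm{tow}(h,1)$, where $h$ is elementary in the input size. Hardness refers to elementary reductions [15]. We need the following known results.

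**Theorem 1.**

1. The configurations reachable from a given configuration of a pushdown system form a regular set, and a nondeterministic automaton for it is computable in polynomial time [16].
2. Weak and branching bisimilarity between a pushdown system and a given finite system are decidable in elementary time [17], [18].
3. It is decidable whether two DPDAs accept the same language [19]. It is decidable whether a DPDA accepts a regular language, and a finite automaton can then be constructed [7].

## III. Finite Abstractions in Hierarchical Supervisory Control

A *reporter map* is a map $\theta\colon L\to\Lambda^*$, for a finite alphabet $\Lambda$, such that $\theta(\varepsilon)=\varepsilon$ and $\theta(s\sigma)\in\theta(s)(\Lambda\cup\{\varepsilon\})$. It *refines* $Q$ if $Q=\eta\theta$ on $L$ for some morphism $\eta$. It is an *observer* if, for both $M\in\{L,L_m\}$,
$$s\in L,\ \theta(s)t\in\theta(M)\implies \theta(su)=\theta(s)t\text{ for some }su\in M.$$
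An observer is *finite* if $\theta(L)$ and $\theta(L_m)$ are regular. For a nonblocking plant, $Q$ is an observer exactly if it is an $L_m$-observer in the sense of [2], [5].

**Definition 2.** A *finite abstraction* of $G$ is a finite system whose initial state is weakly bisimilar to $c_\varepsilon$. ⋄

A finite abstraction exists if and only if the system of $G$ has finitely many $\approx$-classes, and the quotient is then a smallest one.

**Problem 3 (Finite Abstraction).** Given $G$ and $\Sigma_{hi}$, decide whether $G$ has a finite abstraction, and if so, construct one. ⋄

Extending the high-level alphabet does not solve the problem.

**Example 4.** A robot loads a batch of parts, switches over, unloads the batch, and reports its parity. Let $L_m=\{m^jgm^je_{j\bmod 2}\mid j\ge0\}$, $L=\overline{L_m}$, and $\Sigma_{hi}=\{g,e_0,e_1\}$. The projection is not an observer, because $ge_1\in Q(L_m)$, while the string $g$ continues only by $e_0$. Adding $m$ to $\Sigma_{hi}$ makes the high level non-regular. Nevertheless, there are only five classes: one before $g$, two between $g$ and the report, one after the report, and that of $\dagger$. ⋄

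General observers correspond to branching bisimilarity. The connection between observers and bisimulation goes back to [2], [3]; we prove the form that we need.

**Lemma 5.** The projection $Q$ is refined by a finite observer if and only if the system of $G$ has finitely many $\sim$-classes.

*Proof.* Let $\theta$ be such an observer. Relate $c_s$ and $c_{s'}$ if $\theta(s)^{-1}\theta(M)=\theta(s')^{-1}\theta(M)$ for both $M\in\{L,L_m\}$, and relate all $\dagger$-configurations. Consider a step from $c_s$ to $c_{s\sigma}$. If $\theta$ reports nothing, the step is silent, and $c_{s\sigma}$ is related to $c_{s'}$. If $\theta$ reports $t$, then $s'$ can be continued by unreported steps followed by a step reported as $t$. This step has the label $\eta(t)=Q(\sigma)$. A $\checkmark$-transition is matched in the same way using $M=L_m$. The relation is therefore a branching bisimulation, and regularity gives finitely many classes.

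Conversely, report a transition $c\xrightarrow{a}c'$ as $(a,[c'])$, unless it is silent and $c\sim c'$. This map refines $Q$, and $\theta(s)$ determines $[c_s]$. In a matching path $v\overset{\varepsilon}{\Rightarrow}v''\xrightarrow{a}v'$, the silent part stays in one class and is unreported. Hence equivalent configurations produce the same report sequences, and the same ones ending in a marked configuration. Thus, $\theta$ is a finite observer. ∎

A finite quotient can be turned into a deterministic finite plant $G'$ as follows. Give each silent transition its own fresh event. Replace each transition $z\xrightarrow{a}z'$ with $a\in\Sigma_{hi}$ by a new state that has an $a$-transition to $z'$ and is joined to $z$ in both directions by fresh events. Mark the states that have a $\checkmark$-transition. With the fresh events low-level and unobservable, $G'$ is weakly bisimilar to $G$.

For $K\subseteq\Sigma_{hi}^*$, let $\mathrm{supCN}(K,G)$ be the supremal controllable and normal sublanguage of $K\|L_m=Q^{-1}(K)\cap L_m$.

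**Theorem 6.** Let $\Sigma_o\subseteq\Sigma_{hi}$, and let $G$ have a finite abstraction. Then, for every $K\subseteq\Sigma_{hi}^*$,
$$\mathrm{supCN}(K,G)=P^{-1}P\big(\overline{\mathrm{supCN}(K,G')}\big)\cap(K\|L_m).$$
For regular $K$, it is thus decidable whether this language is nonempty. If it is, a finite-state marking supervisor achieving it is computable.

*Proof.* For a prefix-closed $W\subseteq P(L)$, put $M_W=P^{-1}(W)\cap(K\|L_m)$. Call $W$ *admissible* if

(a) $W(\Sigma_{uc}\cap\Sigma_o)\cap P(L)\subseteq W$, and

(b) every string of $P^{-1}(W)\cap L$ extends to a string of $M_W$.

If $W$ is admissible, then $\overline{M_W}=P^{-1}(W)\cap L$. Hence $M_W$ is controllable and normal, and $P(\overline{M_W})=W$. Conversely, if $M\subseteq K\|L_m$ is controllable and normal, then $W=P(\overline M)$ is admissible and $M\subseteq M_W$. Therefore $\mathrm{supCN}(K,G)=M_W$ for the largest admissible $W$.

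It remains to see that $G$ and $G'$ have the same admissible languages. They have the same high-level strings, and hence the same observations, which settles (a). Every string of either plant is matched by a string of the other with the same high-level projection and an equivalent end state. The two end states reach marked states by the same high-level strings. Since $\Sigma_o\subseteq\Sigma_{hi}$, this transfers (b). ∎

The assumption $\Sigma_o\subseteq\Sigma_{hi}$ can be met by abstracting to $\Sigma_o\cup\Sigma_{hi}$.

**Remark 7.** Nonemptiness of $\mathrm{supCN}(K,G)$ is undecidable for general one-turn plants and regular $K$. For an instance $(w_i,w_i')_i$ of Post's correspondence problem, let $L_1$ consist of the strings $i_1\cdots i_j\#(w_{i_1}\cdots w_{i_j})^R\#$ with $j\ge1$. Define $L_2$ likewise from the $w_i'$; compare [5]. Take
$$L_m=\tau_1L_1\{ag,bf\}\cup\tau_2L_2\{af,bg\},\qquad L=\overline{L_m}.$$
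Only $\tau_1,\tau_2$ are low-level and unobservable, and only $a,b$ are controllable. Let $K$ require that strings end with $g$. After a string of $L_1\cap L_2$, the event $a$ must be both enabled and disabled. If there is no such string, the prefix closure of $L_1ag\cup L_2bg$ is admissible. ⋄

## IV. Observer Property

In this section, the number of turns is arbitrary. We resolve the hidden choices of the plant in one fixed way and check that nothing is lost. For finite systems, this idea underlies Roscoe's test for determinism [20].

**Theorem 8.** Deciding whether $Q$ is an observer for a pushdown plant is polynomial-time equivalent to DPDA equivalence, and hence decidable. If $Q$ is an observer, a DPDA for $Q(L)\cup Q(L_m)\checkmark$ is computable in polynomial time.

*Proof.* Let $T(c)\subseteq V^*$ be the set of label sequences of the paths from $c$. By definition, $Q$ is an observer if and only if $T(c_s)=Q(s)^{-1}T(c_\varepsilon)$ for all $s\in L$. Equivalently,
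$$T(c')=a^{-1}T(c)\quad\text{for every reachable transition }c\xrightarrow{a}c'.\tag{1}$$

For every $p$, $X$, and $a\in V$, consider the runs from the configuration $pX$, and define a partial map $\delta$ as follows.

- If some silent run followed by one $a$-step leads to a configuration $q\gamma$, fix one such $q\gamma$ and put $\delta(pX\alpha,a)=q\gamma\alpha$.
- Otherwise, if some silent run empties the stack in a state $q$, fix one such $q$ and put $\delta(pX\alpha,a)=\delta(q\alpha,a)$.
- Otherwise, $\delta(pX\alpha,a)$ is undefined.

By Theorem 1(1), the choices can be made in polynomial time. A DPDA implements $\delta$ by keeping $a$ in its control state while it pops. Let $T_\delta(c)$ be the set of strings on which $\delta$ is defined from $c$. Clearly, $T_\delta(c)\subseteq T(c)$. We claim that (1) is equivalent to
$$T_\delta(c')=a^{-1}T_\delta(c)\quad\text{for every reachable transition }c\xrightarrow{a}c'.\tag{2}$$
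It suffices to show that each of the two conditions implies $T(c)\subseteq T_\delta(c)$ for all reachable $c$.

Under (2), this follows by induction on the length of a path. Under (1), let $at\in T(c)$ with $a\in V$ and $c=pX\alpha$. We use induction on the length of $at$, and then on the height of the stack. In the first case of the definition, (1) gives $t\in T(\delta(c,a))$. If this case does not apply, the path labeled $at$ removes $X$ silently, and so the second case applies. Then (1) gives $at\in T(q\alpha)$, with a lower stack. Either way, $at\in T_\delta(c)$.

Now consider the strings $s\#\sigma t$, where $s\in L$, the event $\sigma\in\Sigma\cup\{\checkmark\}$ induces a transition $c_s\xrightarrow{a}c'$, and $t\in V^*$. Since $G$ is deterministic, those with $t\in T_\delta(c')$ are accepted by a DPDA of polynomial size, and so are those with $at\in T_\delta(c_s)$. The two DPDAs are equivalent if and only if (2) holds. In that case, $T_\delta(c_\varepsilon)=Q(L)\cup Q(L_m)\checkmark$.

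For the converse reduction, take two DPDAs over $\Sigma_{hi}$. By the standard normalization, they read every input and accept only in configurations without $\varepsilon$-moves. Label their $\varepsilon$-moves by a low-level event, and let the plant choose one of them by an initial low-level event. Condition (1) holds inside both automata. It holds for the two initial transitions if and only if the automata are equivalent. ∎

Together with Theorem 1(3), this decides whether some extension of $\Sigma_{hi}$ makes the projection a finite observer. By Example 4, Problem 3 needs a different method.

## V. Size of Finite Abstractions

Throughout this section and the next, $\equiv$ is either $\approx$ or $\sim$, and classes refer to $\equiv$. We first study how the behavior above a cut of the stack depends on the behavior below it.

### A. Open Systems

An *open system* $C$ is a system with a set $S$ of *inputs*, which are states without outgoing transitions. We call the states of $C$ *nodes*. An *assignment* $x$ gives each input $s$ a state $x_s$ of another system. The system $C(x)$ is obtained by identifying each $s$ with $x_s$, and $u(x)$ is the node $u$ in $C(x)$. We have
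$$x_s\equiv y_s\text{ for all inputs }s\text{ reachable from }u\implies u(x)\equiv u(y).\tag{3}$$
Indeed, the pairs $(v(x),v(y))$ with $v$ reachable from $u$, their converses, and $\equiv$ form a bisimulation.

For $A\subseteq(V\cup\{\varepsilon\})\times C$, put
$$\mathrm{Succ}_x(A)=\{(ab,[z])\mid (a,u)\in A,\ u(x)\overset{b}{\Rightarrow}z,\ |ab|\le1\}.$$
The *$d$-type* of $x$ records, for every open system with the inputs $S$ and at most $d$ other nodes, which statements of the forms
$$u(x)\equiv v(x)\qquad\text{and}\qquad\mathrm{Succ}_x(A)=\mathrm{Succ}_x(A')$$
are true. With at most $N$ labels and $N$ inputs, the number of $d$-types is doubly exponential in a polynomial of $N$ and $d$.

In the next two lemmas, $C$ is finite, its strongly connected components have at most $N$ nodes, and $d=N(\kappa+1)$.

**Lemma 9.** Suppose that the non-input nodes of $C$ fall into at most $\kappa$ classes in $C(x)$. Then there are an open system $T$, with the same inputs and at most $N\kappa$ other nodes, and a map $r\colon C\to T$ such that $u(y)\equiv r(u)(y)$ for all nodes $u$ and all $y$ of the same $d$-type as $x$.

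*Proof.* Start with $T=S$ and with $r$ the identity on $S$. Process the remaining components $Y$ of $C$, successors first. Let $T'$ be $T$ together with a copy of $Y$, in which every transition to a node $v\notin Y$ is redirected to $r(v)$. By (3), each $u\in Y$ is equivalent to its copy under every $y$ in question.

Suppose that, under $x$, each of the copies is equivalent to a node of $T$. Let $r(u)$ be such a node, and keep $T$. Since $T'$ has at most $d$ non-input nodes, these equivalences also hold under $y$.

Otherwise, replace $T$ by $T'$, and let $r(u)$ be the copy of $u$. This adds one of the $\kappa$ classes to those represented in $T$, and so it happens at most $\kappa$ times. ∎

Call a node $u$ *old under $x$* if $u(x)$ is equivalent to a state reachable from some $x_s$, and *new* otherwise. Inputs are old, and so are the successors of old nodes. The next lemma places no bound on the number of classes of new nodes.

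**Lemma 10.** Suppose that the non-input nodes that are old under $x$ fall into at most $\kappa$ classes in $C(x)$. If $y$ has the same $d$-type as $x$, then $u(x)\equiv v(x)$ implies $u(y)\equiv v(y)$ for all nodes $u,v$ of $C$.

*Proof.* Old and new refer to $x$. Apply Lemma 9 to the open system of old nodes to obtain $T$ and $r$. Let $u(x)\equiv v(x)$. The two nodes are either both old or both new. If they are old, then $r(u)(x)\equiv r(v)(x)$. The type records this statement, and hence
$$u(y)\equiv r(u)(y)\equiv r(v)(y)\equiv v(y).$$

Let $R$ be the union of $\equiv$ with the set of all pairs $(u(y),v(y))$ such that $u(x)\equiv v(x)$. We show that $R$ is a bisimulation. Only pairs of new nodes $u,v$ remain to be checked. Let $u\xrightarrow{a}u'$. Note that a path of $C(x)$ ending in the class of a new node visits no input, and is therefore also a path of $C(y)$.

*Branching bisimilarity.* If $a=\varepsilon$ and $u'(x)\sim v(x)$, we are done. Otherwise, $C(x)$ has a matching path $v\overset{\varepsilon}{\Rightarrow}v''\xrightarrow{a}v'$. The state $v''$ is equivalent to $u(x)$, and so it is a new node. Hence the whole path lies in $C$, and it is a matching path for $R$ in $C(y)$.

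*Weak bisimilarity.* If $u'$ is new, the matching path of $C(x)$ again serves in $C(y)$. Let $u'$ be old. For $w\in\{u,v\}$, put
$$A_w=\{(b,r(o))\mid o\text{ is old},\ w\overset{b}{\Rightarrow}o\text{ in }C,\ |b|\le1\}.$$
A path from $w(x)$ to a class reachable from the states $x_s$ either ends in an old node or passes through an input. Consequently, $\mathrm{Succ}_x(A_w)$ consists exactly of the pairs $(b,[z])$ such that $w(x)\overset{b}{\Rightarrow}z$, $|b|\le 1$, and $[z]$ is reachable from some $x_s$.

Since $u(x)\approx v(x)$, we get $\mathrm{Succ}_x(A_u)=\mathrm{Succ}_x(A_v)$. This statement about $T$ is recorded in the type, and so $\mathrm{Succ}_y(A_u)=\mathrm{Succ}_y(A_v)$. The left side contains $(a,[u'(y)])$. As $o(y)\approx r(o)(y)$ for all old $o$, it follows that $v(y)\overset{a}{\Rightarrow}z$ for some $z\approx u'(y)$. ∎

To use Lemma 10, we must count the classes of old nodes. A non-input node is *covering* if it reaches every input in $C$, and *partial* otherwise. This does not depend on the assignment.

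**Lemma 11.** Let $C(x)$ be finite, with at most $N$ inputs and with strongly connected components of at most $N$ states. Then the covering nodes that are old under $x$ fall into at most $N^2$ classes.

*Proof.* If $u$ is covering and old, then $[u(x)]$ and some $[x_s]$ reach each other in the quotient. It suffices to show that every strongly connected component $Y$ of the quotient has at most $N$ classes. Among the states whose class is in $Y$, choose $z$ with a minimal set of reachable states. The state $z$ reaches a representative of every class of $Y$. By minimality, all these representatives reach $z$, and so they lie in one component of $C(x)$. ∎

### B. Layered Systems

We now model a phase in which the stack does not grow. A *layered system* with parameters $n\le N$ has at most $N$ *layers*. Each layer is a system on a subset of $\{1,\dots,N\}$, over a common set of at most $N$ labels. Some pairs $(\lambda,\mu)$ of layers are *compatible*. Such a pair comes with a set of transitions from $\mu$ to $\lambda$ that have at most $n$ different targets.

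A *pile* is a finite sequence $\lambda_1\lambda_2\cdots$ that starts with a designated bottom layer and in which all pairs $(\lambda_l,\lambda_{l+1})$ are compatible. We view it as a finite system with a copy of $\lambda_l$ at *level* $l$. Its transitions stay on a level or go one level down.

**Theorem 12.** There is an absolute constant $c$ with the following property. If the nodes of all piles of a layered system fall into finitely many classes, then they fall into at most $\mathrm{tow}(c(n+1),N)$ classes.

*Proof.* A *slice* with base $\ell\ge0$ is a set $U$ of nodes of a pile that lies above level $\ell$ and is closed under the transitions ending above level $\ell$. For $l\ge\ell$, its *entries* at level $l$ are the targets at level $l$ of transitions from its nodes at level $l+1$. Denote their set by $S_l$. The *width* of $U$ is $\max_l|S_l|$.

The slice is an open system with the inputs $S_\ell$, and the pile provides an assignment. A *cone* is a slice whose nodes are all reachable from one of them, the root. We construct bounds $f(m)$ and $g(m)$ on the number of classes in a slice and in a cone of width at most $m$. A cone of width zero lies in one layer, so we take $g(0)=N$.

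*Step 1: From cones to slices.* Every node of a slice $U$ of width at most $m$ is the root of a cone in $U$ with the same base and of width at most $m$. By Lemma 9, it is equivalent to a node of $T(x)$. Here $x$ is the assignment of $U$, and $T$ has at most $Ng(m)$ non-input nodes. We take for $f(m)$ a bound on the number of such open systems with a distinguished node. It is exponential in a polynomial of $N$ and $g(m)$.

*Step 2: Old nodes of a cone.* Let $U$ be a cone of width at most $m$, where $m\ge1$, with base $\ell$ and with the root at level $h$. Put
$$\kappa=Nf(m-1)+N^2,\qquad d=N(\kappa+1).$$
For $\ell\le i<h$, the part $U_i$ of $U$ above level $i$ is an open system with the inputs $S_i$. Fix $s\in S_i$. The nodes of $U_i$ that do not reach $s$ in this open system form a slice. A path from the root to $s$ uses an entry of $U$ at each level $i,\dots,h-1$, and none of these is an entry of that slice. Its width is thus at most $m-1$. Taking the union over $s$, we obtain that
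$$\text{the partial nodes of }U_i\text{ fall into at most }Nf(m-1)\text{ classes.}\tag{4}$$
By Lemma 11, the old non-input nodes of $U_i$ fall into at most $\kappa$ classes.

For $\ell\le l<h$, let $D_l$ be the set of classes reachable from $S_l$ in the pile. These sets increase with $l$, by at most $N$ classes per level. Call $l$ a *growth level* if $\ell<l<h$ and $D_l\neq D_{l-1}$. At most $\kappa$ classes of $U$ lie in $D_\ell$, and at most $N$ lie outside $D_{h-1}$. It remains to bound the number of growth levels.

*Step 3: Choice of two levels.* For growth levels $i<j$, let $e_{ji}\subseteq S_j\times S_i$ be the reachability relation in the open system $U_i$. We regard the sets $S_l$ as subsets of $\{1,\dots,N\}$. Color the pair by $(\lambda_i,\lambda_j,S_i,S_j,e_{ji})$, and let $\chi\ge2$ bound the number of colors. Let $J$ be one more than $\kappa^N$ times the bound on the number of $d$-types.

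Suppose that there are at least $\chi^{\chi(J+1)}$ growth levels. By Ramsey's theorem, there are growth levels $l_0<\dots<l_J$ all of whose pairs have the same color. They share a layer, an entry set $S$, and a relation $e\subseteq S\times S$. Every path passes through an entry at each intermediate level, and $U$ is a cone. Hence $ee=e$ and $Se=S$.

Let $S'=\{s\in S\mid se\ne S\}$. Idempotence gives $S'e\subseteq S'$. The nodes of $S'$ at the levels $l_1,\dots,l_J$ are partial nodes of $U_{l_0}$, and so they fall into at most $\kappa$ classes by (4). By the choice of $J$, two of these levels $i<j$ have tuples of entries $x^0$ and $x^1$ such that
$$x^0\text{ and }x^1\text{ have the same }d\text{-type},\qquad x^0_s\equiv x^1_s\text{ for all }s\in S'.\tag{5}$$
Since $D_i\neq D_j$, we have $S'\neq S$.

*Step 4: Pumping.* Let $B$ be the open system formed by the nodes of $U$ at the levels $i+1,\dots,j$, with the inputs $S$. Let $B^t$ consist of $t$ copies of $B$, where the inputs of each further copy are identified with the nodes $S$ on the top level of the preceding copy. Since $\lambda_i=\lambda_j$, the sequence $\lambda_1\cdots\lambda_i(\lambda_{i+1}\cdots\lambda_j)^t$ is a pile, and it contains $B^t(x^0)$. Let $x^t$ be the tuple of the nodes $S$ on its top level. From (3), (5), and $S'e\subseteq S'$, induction gives
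$$x^t_s\equiv x^0_s\quad\text{for all }t\text{ and all }s\in S'.\tag{6}$$

Consider a partial node of $B^t$ outside the first copy. Among the inputs of its own copy, it reaches only those in $S'$. Otherwise, it would reach all inputs of the preceding copy and, as $Se=S$, all inputs of $B^t$. By (3) and (6), it is equivalent under $x^0$ to the corresponding node of the first copy. That node is partial, because $S'\ne S$. Thus, by (4), the partial nodes of $B^t$ fall into at most $Nf(m-1)$ classes under $x^0$, for every $t$.

Lemmas 11 and 10 now show that nodes of $B^t$ equivalent under $x^0$ are equivalent under $x^1$. In particular, the partial nodes fall into at most $Nf(m-1)$ classes under $x^1$ as well. We may therefore apply the two lemmas with $x^0$ and $x^1$ exchanged. Hence nodes of $B^t$ equivalent under $x^1$ are equivalent under $x^0$. Comparing tuples componentwise, we obtain
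$$x^{a+1}\equiv x^{b+1}\implies x^a\equiv x^b\qquad(0\le a<b).$$

By assumption, there are finitely many classes, and so $x^a\equiv x^b$ for some $a<b$. Then $x^0\equiv x^{b-a}$. However, $x^0$ reaches exactly the classes of $D_i$, whereas $x^{b-a}$ reaches all of $x^1$, and hence all classes of $D_j\supsetneq D_i$. This is a contradiction.

*Step 5: Counting.* There are fewer than $\chi^{\chi(J+1)}$ growth levels, and we may take
$$g(m)=\kappa+N+N\chi^{\chi(J+1)}.$$
With Step 1, this gives $f(m)\le\mathrm{tow}(c',N+f(m-1))$ for an absolute constant $c'$. A whole pile is a slice with base $0$ and of width at most $n$. Every node of every pile is therefore equivalent to a state of a system with at most $f(n)$ states. Counting these systems gives the bound. ∎

## VI. Decidability and Complexity

We apply Theorem 12 to the phases of a plant, from the last to the first.

**Theorem 13.** There is an absolute constant $c$ with the following property. If the system of a $k$-turn plant $G$ with $n$ control states has finitely many classes, then it has at most $\mathrm{tow}(c(k+1)n,|G|)$ classes.

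*Proof.* Record the number of turns made so far in the control state, and call it the *phase*. This does not change the classes. Give $\dagger$ the phase $k+1$. Within an even phase the stack does not shrink, and within an odd phase it does not grow. Let $M_i$ be the number of classes of reachable configurations of phase at least $i$, so that $M_{k+1}\le1$.

Fix $i\le k$, and call the phases above $i$ *late*. By Theorem 1(1), a deterministic automaton of size exponential in a polynomial of $|G|$ and $k$ reads a stack $\alpha$ from the bottom and determines which configurations $q\alpha$ are reachable. The *signature* of $\alpha$ consists of

- the state of this automaton,
- the top symbol of $\alpha$, if any, and
- the class of $q\alpha$ for each late $q$ such that $q\alpha$ is reachable.

The number of signatures is exponential in a polynomial of $|G|$, $k$, and $M_{i+1}$.

The signature of $X\alpha$ is determined by $X$ and the signature of $\alpha$. Indeed, let $qX\alpha$ be reachable and late. The runs from $qX$ form an open system whose inputs are the configurations with the empty stack. Each input $q'$ that is reached corresponds to a reachable late configuration $q'\alpha$. By (3), the classes of these configurations determine the class of $qX\alpha$.

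Let $i$ be even. Relate reachable configurations $p\gamma\alpha$ and $p\gamma\alpha'$ of phase $i$ if $\gamma\neq\varepsilon$ and $\alpha,\alpha'$ have the same signature. A rule that stays in the phase preserves this relation. A rule that leaves the phase leads to equivalent configurations, by the previous paragraph. Related configurations are thus equivalent, and the phase contributes at most $n|\Gamma|$ classes per signature. This argument uses only the finiteness of $M_{i+1}$.

Let $i$ be odd. We define a layered system whose layers are the signatures. The layer of $\alpha$ has a node $(p,X)$ for every reachable configuration $pX\alpha$ of phase $i$. It also contains a copy of the quotient of the late part of the system. The bottom layer is that of the empty stack, and the layers of $\alpha$ and $Y\alpha$ are compatible. A rule $pX\xrightarrow{a}q\gamma$ gives an $a$-transition from $(p,X)$ as follows.

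- If $q$ is late, it leads to the class of $q\gamma\alpha$ in the same layer.
- If $q$ has phase $i$ and $\gamma=X'$, it leads to $(q,X')$ in the same layer.
- If $q$ has phase $i$ and $\gamma=\varepsilon$, it leads to $(q,Y)$ in the layer below, where $Y$ is the top symbol of $\alpha$.

All of this is determined by the signatures, and the transitions to the layer below have at most $n$ targets. The piles are exactly the sequences of signatures of the suffixes of a stack. By (3), the node $(p,X)$ at the level of $\alpha$ is equivalent to $pX\alpha$. Hence the piles have exactly $M_i$ classes, and Theorem 12 applies.

In both cases, $M_i\le\mathrm{tow}(c'n,\,M_{i+1}+|G|+k)$ for an absolute constant $c'$. Applying this inequality $k+1$ times gives the claim. ∎

We can now state the main result.

**Theorem 14.** Given $k$, a $k$-turn plant $G$, and $\Sigma_{hi}$, the following problems are decidable and belong to Tower:

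1. whether $G$ has a finite abstraction;
2. whether $Q$ is refined by a finite observer.

If a finite abstraction exists, a smallest one can be constructed. The first problem is Tower-complete, already for $k=1$.

*Proof.* Enumerate the finite systems, by increasing size, up to the bound of Theorem 13. Compare each of them with $G$ using Theorem 1(2). We use $\approx$ for the first problem and, by Lemma 5, $\sim$ for the second. The running time is elementary in the bound. Hardness is proved in the Appendix. ∎

**Remark 15.** The theorem also covers plants that work in repeated batches. Suppose that a high-level event $\rho$ always leads to $c_\varepsilon$, and that runs from $c_\varepsilon$ without $\rho$ have at most $k$ turns. Let $\rho$ lead instead to a new unmarked control state without rules, leaving the stack unchanged. The result is a $k$-turn plant with otherwise the same reachable configurations. Their equivalence is unchanged, because in both plants all $\rho$-transitions have equivalent targets. ⋄

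## VII. Conclusion

For deterministic pushdown plants with a bounded number of turns, one can decide whether a finite abstraction exists and construct it. If the abstraction keeps the observable events, the synthesis of normal supervisors for regular high-level specifications becomes a finite-state problem. The observer property of a given projection is decidable for any number of turns.

The proof of Theorem 13 depends on the bound on the turns. The lower bound concerns weak bisimilarity only, and so we have not determined the exact complexity of the existence of a finite observer.

## Appendix: Lower Bounds for One-Turn Plants

The proof uses Stockmeyer's nested counters [21], which were applied to pushdown bisimilarity in [22]. It also uses a silent variant of the disjunction gadget known as Defender's forcing [12], [22]. The additional difficulty is to keep the number of classes finite for all stacks, including incorrect ones. Put $t_i=\mathrm{tow}(i,1)$.

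**Theorem 16.** For every $h$, there is a one-turn plant of size polynomial in $h$ that has a finite abstraction, but none with fewer than $t_h$ states. Deciding whether a one-turn plant has a finite abstraction is Tower-hard.

*Proof.* All control states are marked, and we omit the $\checkmark$-transitions. We write $a.x+b.y$ for a state with an $a$-transition to $x$ and a $b$-transition to $y$, and $0$ for a state without transitions. Two facts follow from the definition of $\approx$.

(F1) If each of two states silently reaches a state equivalent to the other, they are equivalent. Consequently, two states without silent transitions and with at most one transition per event are equivalent if and only if they have the same events and equivalent successors.

(F2) We have $\varepsilon.x+b.u\approx x$ if and only if $x\overset{b}{\Rightarrow}u'$ for some $u'\approx u$. We then say that $x$ *offers* $u$.

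Our plants silently push a word of a regular language and afterwards never push. Every state described below is a control state at a position of this word. Its successors lie at the same position or at deeper positions that a finite automaton can find. The plant gets there by deterministic silent pops, which do not change the class. Giving every silent rule its own low-level event makes the plant deterministic. By the even case in the proof of Theorem 13, the plant has finitely many classes if and only if the states after the pushing phase do.

*Lists and tags.* Define
$$\langle\,\rangle=0,\qquad\langle x_1,\dots,x_m\rangle=b.d.x_1+\varepsilon.\langle x_2,\dots,x_m\rangle.$$
By (F1) and (F2), equivalent lists have the same set of classes of entries, and
$$\langle x,y_1,\dots,y_m\rangle\approx\langle y_1,\dots,y_m\rangle\iff x\approx y_j\text{ for some }j.\tag{7}$$
An entry equivalent to a later one can therefore be deleted. Thus, lists over finitely many classes form finitely many classes.

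The only *tag* of depth $0$ is $0$, and a tag of depth $i+1$ is a list of tags of depth $i$. The tags of depth $h$ form finitely many classes, and at least $t_h$. With separate delimiters for each depth, their codes form a regular language. The plant that pushes any such code and then behaves as the tag proves the first claim.

*Counters.* We reduce the following Tower-complete problem [15]: given $h\ge3$ in unary and a deterministic Turing machine, does the machine accept the empty input within $t_h$ cells? We may assume that configurations are written with at most $h$ letters.

A $0$-block is empty. An $(i+1)$-block is a nonempty sequence of *cells*, each consisting of a letter and an $i$-block, its *address*. The letters are bits, except in $(h+1)$-blocks, where they are configuration letters. A $1$-block is *correct* if it has one cell. For $i\geq1$, an $(i+1)$-block is correct if its addresses are correct and their letters spell $0,\dots,t_i-1$ in binary, in this order.

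The *value* $\mathrm{val}(y)$ of a block is the list of the values of its cells. The value of a cell with the letter $\beta$ and the address $z$ is $\beta.\mathrm{val}(z)$. Values form finitely many classes. By induction, two correct $i$-blocks have equivalent values if and only if they have the same letters.

The stack, read from the top, is $I^rw$, where $r\ge0$ and $w$ is a sequence of $(h+1)$-blocks. Two blocks are *neighbors* if they are consecutive in this sequence or consecutive addresses of a block. We impose the following conditions, which an automaton of elementary size can check.

- Every $1$-block has one cell. In every higher block, the first address consists of zeros, and exactly the last address consists of ones.
- The first $(h+1)$-block spells an initial configuration, and the last an accepting one.
- Every cell is annotated with its *next letter*, according to the binary increment or the step of the machine.
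- For neighbors $y,y'$, every cell of $y$ is preceded by one *test* for each letter $\beta$ other than its next letter. The test carries $\beta$ and the code of an arbitrary tag $\tau$ of depth $h+2$.

Values ignore annotations and tests. Let $z$ be the address of the tested cell, and let $\vec y\,'$ be the sequence of the cell values of $y'$. With the test we associate the states
$$u=e.\tau+f.\langle\beta.\mathrm{val}(z),\vec y\,'\rangle,\qquad u'=e.\tau+f.\langle\vec y\,'\rangle.$$
The test *passes* if $u\not\approx u'$. By (7), for correct $y$ and $y'$, this means that $y'$ does not have the letter $\beta$ at the address $z$. All tests of $y$ then pass exactly if $y'$ spells the next letters of $y$. By induction on the level of blocks, all tests of $w$ pass if and only if all blocks are correct and $w$ is an accepting computation in $t_h$ cells.

*Conjunction of the tests.* Number the tests $1,\dots,m$ from the bottom, with the states $u_j,u_j'$. Put $E(x,u)=\varepsilon.x+b.u$, $A_0=e.0$, $B_0=f.0$, and
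$$A_j=\varepsilon.E(A_{j-1},u_j)+\varepsilon.E(B_{j-1},u_j'),$$
$$B_j=\varepsilon.E(A_{j-1},u_j')+\varepsilon.E(B_{j-1},u_j).$$
These states have three properties.

(i) *If some test fails, then $A_m\approx B_m$.* Indeed, each of $u_j\approx u_j'$ and $A_{j-1}\approx B_{j-1}$ implies $A_j\approx B_j$.

(ii) *If all tests pass and their tags are pairwise inequivalent, then $A_m\not\approx B_m$.* In this case, all $2m$ states $u_j,u_j'$ are pairwise inequivalent. We show by induction that neither of $A_j,B_j$ silently reaches a state equivalent to the other. This is clear for $j=0$.

Suppose that $B_j$ silently reaches a state equivalent to $A_j$, and hence one equivalent to $E(A_{j-1},u_j)$. Such a state offers $u_j$ but not $u_j'$, and so it is $E(B_{j-1},u_j)$. The silent step to $A_{j-1}$, which does not offer $u_j$, must then be matched by a state silently reachable from $B_{j-1}$. This contradicts the induction hypothesis. The other case is symmetric.

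(iii) *Over all stacks, the states $A_j,B_j$ form finitely many classes.* Let $\nu$ be the finite number of classes of all test states. Call $j$ *idle* if the classes of $u_j$ and $u_j'$ both occur in earlier tests. At most $\nu$ indices are not idle. For an idle $j$, (F2) gives
$$A_j\approx B_j\approx\varepsilon.A_{j-1}+\varepsilon.B_{j-1}.$$
If $j+1$ is idle too, then $A_{j+1}\approx B_{j+1}\approx A_j$. The pair $([A_j],[B_j])$ thus changes at most $2\nu$ times. Each change is determined by the preceding pair and by $([u_j],[u_j'])$, which proves (iii).

*The reduction.* After pushing $I^rw$, the plant behaves as $g_r$, where
$$\Omega=a.\Omega+c.A_m,\qquad g_0=a.\Omega+c.B_m,\qquad g_{r+1}=a.g_r+c.A_m.$$
If the machine does not accept, every $w$ has a failing test. By (i), $g_r\approx\Omega$ for all $r$, and by (iii) the plant has finitely many classes.

If the machine accepts, its computation has at most $h^{t_h}$ configurations, each with at most $h(h+1)t_h^{h+1}$ tests. This gives fewer than $t_{h+2}$ tests, and so their tags can be chosen pairwise inequivalent. By (ii), $A_m\not\approx B_m$. If $g_r\approx g_{r'}$ for some $r<r'$, then (F1) gives $g_0\approx g_{r'-r}$, and hence $B_m\approx A_m$. Thus the states $g_r$ are pairwise inequivalent.

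The plant therefore has a finite abstraction if and only if the machine does not accept. The reduction is elementary, and Tower is closed under complement. ∎
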